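# The Limits of Selective Communication: Tractable Teams Must Share Almost Everything

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal planning for a team of agents is NEXP-complete, but it falls to PSPACE when the agents share all of their observations. Research on selective communication seeks a middle ground, where agents say much less and planning stays manageable. We show that, in the worst case, there is almost no middle ground. Suppose that each agent privately observes $N$ bits and may send $N-k$ bits, and ask a planner only to match the best team that sends *nothing*. This can be done in space $2^k$ times a polynomial. We prove that it is as hard as nondeterministic time $2^{(1-\beta)k}$, for every $\beta>0$. Moreover, it is NEXP-hard to distinguish domains where a silent team always succeeds from domains where every team limited to $N-N^{0.01}$ bits per agent succeeds with probability at most $0.01$. When messages have a price, reporting every observation is nearly optimal among polynomial-space planners, unless PSPACE = NEXP. The same technique gives two-prover proofs for NP, with logarithmic questions and answers, that stay sound when the provers exchange 99% of the length of their questions. This answers a question of Asadi, Hasegawa, and Le Gall (2026).

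## 1. Introduction

Communication lets the members of a team act on each other's observations. It also makes their planning problem easier. Pynadath and Tambe (2002) established this second benefit with their *communicative multiagent team decision problem* (COM-MTDP). Constructing an optimal team is NEXP-complete in general. With free communication, the agents can report everything, and the problem becomes PSPACE-complete.

Practical teams try to avoid reporting everything. STEAM (Tambe, 1997), for instance, weighs each message against its cost. Pynadath and Tambe derived a more careful rule of this kind and envisioned a range of algorithms that trade optimality against efficiency.

Two questions about that range remain. First, how much must a team say to obtain the drop in complexity? Second, can a tractable selective rule guarantee a smaller loss than reporting everything? The known hardness results answer neither. They show that the best use of a limited channel is hard to find, but they leave open that a planner could compensate for its limited computation with a little extra communication.

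To study this possibility, we favor the planner heavily. Each agent privately observes $N$ bits, and the planner may let it send $N-k$ bits, in any encoding and at no charge. The planner need only match the best *silent* team. We obtain three groups of results.

First, we locate the complexity of this task as a function of $k$. It is solvable in space $2^k\cdot\mathrm{poly}$, and it is hard for nondeterministic time $2^{(1-\beta)k}$ (Theorems 1–3). A polynomial-space planner can thus save logarithmically many bits, but saving $N^\gamma$ bits is NEXP-hard for every fixed $\gamma\in(0,1)$. This holds even if the planner may lose almost all of the reward. Similar thresholds hold for a channel that is one symbol too small (Theorem 4) and for single decisions under collective observability (Theorem 5).

Second, we evaluate selective communication when messages have a price. If reporting everything costs $\kappa$, then doing so loses at most $\kappa$ against the optimal team. With $r$ agents, guaranteeing a loss below $(1-1/r)\kappa-\varepsilon$ is NEXP-hard. If the price is charged per epoch of channel use, the threshold is $\kappa-\varepsilon$ (Theorem 6).

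Third, we construct two-prover proof systems for NP and NEXP whose tolerance of leakage between the provers approaches the full length of the questions (Theorem 7).

Section 2 defines the problem and reviews related work. Section 3 develops the coordination test behind all of the lower bounds. Section 4 analyzes complexity under communication budgets, Section 5 treats prices, and Section 6 treats proof systems. Section 7 summarizes, and Section 8 lists open problems.

## 2. COM-MTDPs with Communication Budgets

### 2.1 Team Decision Problems

A COM-MTDP $\mathcal M$ has agents $1,\dots,r$ and a finite set of world states with an initial distribution. Agent $i$ has actions $A_i$, observations $\Omega_i$, and messages $\Sigma_i$. In each epoch $t=0,\dots,T$, the agents observe, broadcast messages, and then act. The team collects a common reward, and the state changes stochastically as a function of the joint action. Messages do not affect the state, and agents have perfect recall. We consider deterministic policies. Our bounds on expected reward extend to mixtures of such policies by averaging.

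Throughout, $r\ge2$ is a constant, $T$ is written in unary, and logarithms have base 2. Unless stated otherwise, a model is *explicit*: its probabilities and rewards are tables of rational numbers, of total size $|\mathcal M|$.

We write each observation as a *public part*, which is the same for all agents, and a *private part*, which is a bit string whose length depends only on the epoch. Every COM-MTDP can be written this way, with an empty public part if necessary. The private parts seen by agent $i$ form its *private string* $x_i\in\{0,1\}^N$.

### 2.2 Budgets

When studying budgets, we let messages be arbitrary strings and charge nothing for them. Timing and silence can carry information, so we count message sequences.

**Bounded agents.** A *source* is a deterministic rule that supplies an agent's public observations and incoming messages, possibly in reaction to the agent's earlier messages. An agent's policy is *$B$-bounded* if, against every source, it emits at most $2^B$ distinct message sequences as its private string ranges over $\{0,1\}^N$.

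In particular, an agent that sends at most $B$ bits in an ordinary interactive protocol is $B$-bounded. Let $V(B)$ be the best expected total reward when all agents are $B$-bounded. The messages of 0-bounded agents are determined by the public observations, so $V(0)$ is the value of the best silent team. Every agent is $N$-bounded, so $V(N)$ is the value under unrestricted free communication.

**Saving bits.** An algorithm *saves $k$ bits* if, given $\mathcal M$, it outputs a number between $V(0)$ and $V(\max(N-k,0))$.

This is weaker than producing a policy. Say that a planner runs in polynomial space if it computes each agent's next message or action, from $\mathcal M$ and that agent's history, in space $\mathrm{poly}(|\mathcal M|)$. The value of its policy is then computable in polynomial space, by summing over trajectories. If that policy is $(N-k)$-bounded and matches the best silent team, its value is a number of the required kind.

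### 2.3 Model Illustration

In a typical hardness proof for teams, two agents receive nearby coordinates in an exponentially large grid and must name compatible tiles. If they exchange coordinates, they can choose tiles on the spot, and the grid no longer matters. Padding their observations with irrelevant bits does not help, since they will not send the padding. Repeating the game many times protects about one bit of communication per repetition, while each repetition adds a whole coordinate to the observations. We need a domain in which *every* summary of the observations that is appreciably shorter than the original is useless.

### 2.4 Related Work

#### 2.4.1 Complexity of Team Planning

Single team decisions are NP-hard (Tsitsiklis & Athans, 1985). Sequential ones are NEXP-complete (Bernstein, Givan, Immerman, & Zilberstein, 2002), and they remain hard under approximation (Rabinovich, Goldman, & Rosenschein, 2003) and with costly communication (Pynadath & Tambe, 2002; Goldman & Zilberstein, 2004). These results give the planner and its benchmark the same channel. Positive results for partial sharing rely on structural assumptions (Liu & Zhang, 2023; Liu, You, & Zhang, 2026). Our upper bound is a direct application of the common-information method of Nayyar, Mahajan, and Teneketzis (2013).

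#### 2.4.2 Efficient Protocol Design

Bedaywi, Emmons, Haghtalab, and Russell (2026) do give the planner extra communication. They study a single action, chosen after a conversation, with suitably normalized rewards. If some $B$-bit protocol attains a given utility, they find in polynomial time a protocol with $2^{O(B)}/\varepsilon^2$ bits that comes within $\varepsilon$ of it. Theorem 5 shows that no such guarantee is possible when several agents act, even for $B=0$, unless P = NP.

#### 2.4.3 Proof Systems with Leakage

The closest lower bounds are those of Asadi, Hasegawa, and Le Gall (2026). Their two-prover proofs for NEXP tolerate leakage that is polynomially smaller than the questions. For NP, they tolerate $\Theta(\log n)$ bits of one-way leakage with soundness error $1-1/\mathrm{poly}(\log\log n)$. They obtain constant error and logarithmic answers under the Sliding Scale Conjecture, and they ask whether other techniques give constant error.

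#### 2.4.4 Fortification

Hiding a question among decoys goes back to Feige and Kilian (1994). Moshkovitz (2014) generated the decoys with an extractor, aiming for a game with low value on *every* large rectangle of question pairs. Our test is a variant of her construction. Bhangale, Saptharishi, Varma, and Venkat (2015) showed that this aim requires, in general, a number of decoys inversely proportional to the density of the rectangles. For us that number would be exponential in $N$. Lemma 2 avoids the obstacle by bounding the probability of *failure* from below, in the spirit of Razborov's (1992) bound for set disjointness. The other two lemmas assemble known tools.

## 3. A Coordination Test That Resists Communication

### 3.1 Base Games

A *regular game* $G$ has questions $\{0,1\}^m$, answers $\{0,1\}^Q$, a finite set $\Lambda$, a map $\Gamma:\{0,1\}^m\times\Lambda\to\{0,1\}^m$, and a predicate $W$. We require that $q=\Gamma(p,\lambda)$ be uniform when $(p,\lambda)$ is uniform. The value of the game is

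$$\mathrm{val}(G)=\max_{f,g}\ \Pr_{p,\lambda}\big[W(p,q,f(p),g(q))=1\big].$$

Randomized choices of $f$ and $g$ cannot exceed this value.

**Lemma 1** *Fix $\varepsilon>0$ and a language $L$. In each case below, there are regular games $G_z$, for $z\in\{0,1\}^n$, with $\mathrm{val}(G_z)=1$ if $z\in L$ and $\mathrm{val}(G_z)\le\varepsilon$ otherwise. Here $Q$ and $|\Lambda|$ are constants, and $W$ is computable in time $\mathrm{poly}(n)$.*

*(a) If $L\in\mathrm{NP}$, then $m=O(\log n)$ and $\Gamma$ is computable in polynomial time.*

*(b) If $L\in\mathrm{NEXP}$, then $m=\mathrm{poly}(n)$ and $\Gamma$ is computable in polynomial time.*

*(c) If $L\in\mathrm{NTIME}(2^n)$, then $m=O(n)$ and $\Gamma$ is computable in polynomial space. For some $\delta>0$ depending only on $L$, the same holds with $m=n+O(\log n)$ and $\varepsilon=1-2\delta$.*

**Proof:** We start from a probabilistically checkable proof. A polynomial-time verifier picks a uniform *test* $p\in\{0,1\}^m$ and reads a constant number $Q$ of distinct proof bits. If $z\in L$, some proof passes all tests. Otherwise, every proof fails a constant fraction of them. We use three published versions.

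- For NP, one can take $m=O(\log n)$ (Arora & Safra, 1998; Arora, Lund, Motwani, Sudan, & Szegedy, 1998).
- For NEXP, one can take $m=\mathrm{poly}(n)$ with a *doubly explicit* verifier (Jeronimo & Wu, 2023). That is, in polynomial time one can count the tests that read a given position, and convert between such a test and its rank among them.
- For $\mathrm{NTIME}(2^n)$, one can take $m=n+O(\log n)$ (Mie, 2009).

Where necessary, we pad with fresh dummy positions and trivial tests, so that every test reads exactly $Q$ positions and the number of tests is a power of two.

We regularize as in Papadimitriou and Yannakakis (1991). A *slot* $(p,l)$ names the $l$-th position read by test $p$. The *cloud* of a position is the set of slots that name it. Counting and ranking within a cloud takes polynomial time in cases (a) and (b). In case (c), it takes polynomial space, by enumeration.

On each cloud, place a $\Delta$-regular multigraph in which at least half of the edges at each vertex are loops, and every set $U$ of at most half the vertices has at least $\varphi\Delta|U|$ outgoing edges. Such graphs exist in every size, with absolute constants $\Delta$ and $\varphi>0$ and with neighbors computable in polylogarithmic time. To get one, take the next larger expander of Gabber and Galil (1981), merge each surplus vertex into a different remaining vertex, and add loops.

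Let $\lambda$ specify an index $l$ and an edge at slot $(p,l)$. If that edge leads to slot $(q,l')$, set $\Gamma(p,\lambda)=q$. The graphs are regular, so $q$ is uniform. Let $W(p,q,a,b)=1$ when test $p$ accepts $a$, and $a$ and $b$ agree on all positions read by both $p$ and $q$. A correct proof gives value 1.

Now suppose $f$ and $g$ lose with probability $\theta$, and view them as assigning bits to slots. Along a random edge $(\sigma,\sigma')$, we have $\Pr[f(\sigma)\ne g(\sigma')]\le\theta$. The loops give $\Pr[f(\sigma')\ne g(\sigma')]\le2\theta$, so $\Pr[f(\sigma)\ne f(\sigma')]\le3\theta$. By expansion, $f$ differs from its majority value in the cloud on at most a $3\theta/\varphi$ fraction of the slots. The proof formed by these majorities fails at most a $\theta+3Q\theta/\varphi$ fraction of the tests. If $z\notin L$, then $\theta\ge2\delta$ for a constant $\delta>0$.

Finally, for constant answer length and value at most $1-2\delta$, a constant number of parallel repetitions brings the value below $\varepsilon$ (Raz, 1998). Repetition preserves regularity. □

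### 3.2 The Hidden Test

Write $[D]=\{1,\dots,D\}$. A function $E:\{0,1\}^N\times[D]\to\{0,1\}^m$ is an *$(h,\eta)$-extractor* if the following holds for every set $X$ of at least $2^h$ strings: for uniform $x\in X$ and $d\in[D]$, the output $E(x,d)$ is within total variation distance $\eta$ of uniform. For constants $\beta,\eta\in(0,1)$, we use two polynomial-time constructions.

- **(E1)** Whenever $(1+\beta)m\le h\le N$, there is an $(h,\eta)$-extractor with $D=\mathrm{poly}(N)$ (Guruswami, Umans, & Vadhan, 2009).
- **(E2)** For some constant $C_0$, all large $N$, and all $m\le N/C_0$, there is a $(\beta N,\eta)$-extractor with $D\le C_0N$ (Zuckerman, 2007).

Given $G$ and $E$, the *hidden test* proceeds as follows.

1. Each agent $i$ receives an independent uniform string $x_i\in\{0,1\}^N$.
2. For each pair $i<j$, an independent uniform triple $(d,\lambda,e)\in[D]\times\Lambda\times[D]$ is drawn in secret. Put $p=E(x_i,d)$ and $q=\Gamma(p,\lambda)$. The *shift* $s_{ij}=q\oplus E(x_j,e)$ is made public.
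3. For each pair $i<j$, agent $i$ submits answers $a_1,\dots,a_D$, and agent $j$ submits answers $b_1,\dots,b_D$. The pair *passes* if $W(p,q,a_d,b_e)=1$.

The strings and shifts may be revealed gradually, on any fixed schedule. The agents may talk throughout, for any finite number of rounds.

**Lemma 2** *If $\mathrm{val}(G)=1$, a silent team can make every pair pass with certainty. In general, if $E$ is an $(h,\eta)$-extractor and agents $i<j$ are both $B$-bounded, where*

$$B\le N-h-(r-2)m-\log(1/\eta),\tag{1}$$

*then the pair $(i,j)$ passes with probability at most $\mathrm{val}(G)+4\eta$, however much the other agents say.*

**Proof:** For the first claim, take perfect strategies $f,g$. The agents submit $a_{d'}=f(E(x_i,d'))$ and $b_{e'}=g(E(x_j,e')\oplus s_{ij})$ for all $d'$ and $e'$. Then $a_d=f(p)$ and $b_e=g(q)$.

For the second claim, write $x=x_i$ and $y=x_j$. Condition on the other agents' strings and the other pairs' triples. These are independent of $x$, $y$, and the triple $(d,\lambda,e)$ of our pair.

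*Step 1: Rectangles.* For each $s\in\{0,1\}^m$, define a two-party protocol $\Pi_s$ on all inputs $(x,y)$. Each party first sends the $r-2$ strings of $m$ bits that its input contributes to the other shifts. Taking $s_{ij}=s$, both parties now know every shift. They then simulate the team's conversation. Each sends its own agent's messages, and both compute those of the remaining agents.

When the true shift is $s$, the protocol $\Pi_s$ reproduces the true conversation. The inputs that produce a given transcript form a rectangle $X\times Y$. We call $(s,X,Y)$ a *cell*. Within a cell, agent $i$'s answers depend only on $x$, and agent $j$'s depend only on $y$.

*Step 2: Most weight lies on large cells.* Give each cell the weight

$$\omega(s,X,Y)=2^{-m}\cdot\frac{|X|}{2^N}\cdot\frac{|Y|}{2^N}.$$

For each $s$ the rectangles partition the input pairs, so the weights sum to 1. They are not the true probabilities of the cells, because the true shift is correlated with $(x,y)$.

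Fix $s$ and $y$. Once the first party's opening strings are also fixed, agent $i$ faces a deterministic source. So, as $x$ varies, there are at most $2^{(r-2)m+B}\le\eta2^{N-h}$ transcripts. At most $\eta2^N$ values of $x$ therefore fall in cells with $|X|<2^h$. Averaging over $s$ and $y$, these cells have total weight at most $\eta$. The same holds for $Y$. Hence the *large* cells, those with $|X|,|Y|\ge2^h$, have total weight at least $1-2\eta$.

*Step 3: Each large cell contributes failure in proportion to its weight.* Fix a large cell, and define

$$u(p)=2^m\Pr_{x\in X,\,d}[E(x,d)=p],\qquad v(q)=2^m\Pr_{y\in Y,\,e}[E(y,e)\oplus s=q].$$

Fix $p$ and $\lambda$, and put $q=\Gamma(p,\lambda)$. The true run lands in this cell, with these values of $p$ and $\lambda$, exactly when three independent events occur:

- $\lambda$ is drawn;
- $x\in X$ and $E(x,d)=p$;
- $y\in Y$ and $E(y,e)\oplus s=q$.

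Their joint probability is

$$\omega(s,X,Y)\cdot\frac{u(p)\,v(q)}{2^m|\Lambda|}.\tag{2}$$

Conditioned on these events, $(x,d)$ and $(y,e)$ are independent. The law of $a_d$ depends only on $p$, and the law of $b_e$ depends only on $q$. These laws form a randomized strategy for $G$, which we complete arbitrarily where $u$ or $v$ vanishes. Let $\mathrm{loss}(p,\lambda)\in[0,1]$ be its probability of losing on $(p,\lambda)$. For uniform $(p,\lambda)$, we have $\mathbb E[\mathrm{loss}]\ge1-\mathrm{val}(G)$.

Put $\bar u=\min(u,1)$ and $\bar v=\min(v,1)$. Then $uv\ge\bar u\bar v\ge1-(1-\bar u)-(1-\bar v)$, so

$$u(p)v(q)\,\mathrm{loss}(p,\lambda)\ \ge\ \mathrm{loss}(p,\lambda)-(1-\bar u(p))-(1-\bar v(q)).\tag{3}$$

For uniform $p$, the expectation of $1-\bar u(p)$ is the total variation distance between uniform and the extractor's output on $X$. It is therefore at most $\eta$. Since $G$ is regular, $q$ is also uniform, and the expectation of $1-\bar v(q)$ is at most $\eta$ for the same reason. By Equations 2 and 3,

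$$\Pr[\text{the run lands in this cell and the pair fails}]\ \ge\ \omega(s,X,Y)\,\big(1-\mathrm{val}(G)-2\eta\big).$$

We may assume that the last factor is nonnegative, since otherwise the lemma is trivial. Summing over large cells, the pair fails with probability at least $(1-2\eta)(1-\mathrm{val}(G)-2\eta)\ge1-\mathrm{val}(G)-4\eta$. □

### 3.3 Running the Test with Few States

An explicit model has only polynomially many states, so it cannot store $x_i$ or evaluate $E$. The agents must do that work, and the environment must check it. We use the fingerprinting technique for space-bounded verifiers (Condon, 1991).

For a prime $P$ and a secret uniform *key* $\xi\in\mathbb F_P$, the *fingerprint* of $y\in\mathbb F_P^H$ is $\sum_l y_l\xi^l$. It can be accumulated in one pass with $O(\log P)$ bits of memory. Two distinct strings chosen independently of the key have equal fingerprints with probability at most $H/P$.

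**Lemma 3** *Fix $L'\in\mathrm{PSPACE}$ and $\eta>0$. From a string $z$ and a length $\ell$, one can construct in time $\mathrm{poly}(|z|,\ell)$ a probabilistic finite automaton, called an auditor. It draws a secret key, reads a string $\tau\in\{0,1\}^\ell$ once, exchanges polynomially many bits with an agent on a fixed schedule, and then accepts or rejects. It sends only fresh uniform bits. Furthermore:*

*(a) If $(z,\tau)\in L'$, an agent who knows $\tau$ can make it accept with certainty.*

*(b) If $\tau$ and the agent's bits are produced without access to the key or to future coins, then $\Pr[(z,\tau)\notin L'\text{ and the auditor accepts}]\le\eta$.*

**Proof:** Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error $\eta/2$ (Shamir, 1992). The auditor conducts this proof by sending its coins. The verdict is computed from $z$, $\tau$, and the transcript by a deterministic one-tape machine. Its computation is an $H\times H$ tableau, with $H=\mathrm{poly}(|z|,\ell)$. Each entry is a block of constantly many bits, and each entry below the first row is a fixed function of three adjacent entries in the row above. Choose a prime $P=O(H/\eta)$ larger than $2H/\eta$ and than the number of possible blocks.

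While reading $\tau$ and the transcript, the auditor accumulates the fingerprint of the true first row. The agent then recites the tableau, row by row. For each recited row, the auditor computes its fingerprint and, using a three-entry window, the fingerprint of its successor. It accepts if each row has the fingerprint predicted for it and the last row is accepting. This takes $O(\log H)$ bits of memory, hence polynomially many states. An honest agent achieves (a).

For (b), the probability that $(z,\tau)\notin L'$ and the true tableau accepts is at most $\eta/2$. If the true tableau rejects, the auditor can accept only if some recited row is wrong. The first wrong row is compared with the fingerprint of the true row. Both rows are independent of the key, so the comparison succeeds with probability at most $H/P\le\eta/2$. □

## 4. Complexity Analysis

### 4.1 Explicit Models

We begin with what a planner can achieve.

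**Theorem 1** *For every explicit COM-MTDP and integer $0\le k\le N$, there is an $(N-k)$-bounded joint policy of value at least $V(0)$ whose decisions and value are computable in space $2^k\cdot\mathrm{poly}(|\mathcal M|)$.*

**Proof:** Each agent broadcasts the first $N-k$ bits of its private string as they arrive, and nothing else. The agents may ignore these messages, so the best accompanying domain-level policy earns at least $V(0)$.

Let the *common history* $c_t$ consist of the public observations and broadcast bits through epoch $t$. A domain-level policy assigns to each $c_t$ a *prescription* $\psi_t$. This is one table per agent, with at most $2^k$ entries, mapping its withheld bits to an action. Let $\rho_t(c_t,\psi_{\le t})$ be the sum, over trajectories through epoch $t$ consistent with $c_t$, of the trajectory's probability times its reward at epoch $t$. With $U_{T+1}=0$, define

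$$U_t(c_t,\psi_{<t})=\max_{\psi_t}\Big[\rho_t(c_t,\psi_{\le t})+\sum_{c_{t+1}\text{ extending }c_t}U_{t+1}(c_{t+1},\psi_{\le t})\Big].$$

Prescriptions on different branches can be chosen independently, so the optimal value is $\sum_{c_0}U_0(c_0)$. Depth-first evaluation stores $O(T+1)$ prescriptions and one trajectory. All of the numbers have a common denominator of polynomial length. Breaking ties lexicographically and following a given history yields the decisions. □

The main theorem provides the corresponding lower bound.

**Theorem 2** *Fix $r\ge2$, $\varepsilon\in(0,1)$, and $L\in\mathrm{NTIME}(2^n)$. There are a constant $C$ and an algorithm with the following behavior. Given $z\in\{0,1\}^n$ and $N\ge k=Cn$, it outputs in time $\mathrm{poly}(N)$ an explicit COM-MTDP with $r$ agents, two actions and $N$ private bits per agent, and total reward in $\{0,1\}$, such that:*

*(a) A fixed policy in which all agents broadcast their private strings earns 1.*

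*(b) If $z\in L$, some silent policy earns 1.*

*(c) If $z\notin L$, every policy in which at least two agents are $(N-k)$-bounded earns at most $\varepsilon$.*

*For $r=2$ and any $\beta\in(0,1)$, the same holds for all large $n$ with $k=\lceil(1+\beta)n\rceil$ and $\varepsilon=1-\delta$, where $\delta>0$ depends only on $L$.*

**Proof:** Take $G=G_z$ from Lemma 1(c), with error $\varepsilon/2$. Put $\eta=\varepsilon/(2r+12)$, and take $E$ from (E1) with $h=2m$. Choose $C$ so that $k\ge rm+\log(1/\eta)$. Then $B=N-k$ satisfies Inequality 1.

Each action is a bit, so an agent can *spell* a string over consecutive epochs. The domain has six phases of fixed length.

1. **Briefing.** For $N$ epochs, each agent privately observes a fresh uniform bit. All later observations are public.
2. **Recital.** Each agent $i$ spells $N$ bits. The environment compares them with $x_{i+1}$ (indices modulo $r$), using fingerprints with error at most $\eta$. It does not reveal the outcome.
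3. **Shifts.** For each pair $i<j$, the environment draws and stores a triple $(d,\lambda,e)$. It then performs the following for $l=1,\dots,m$. Agent $i$ spells $D|\Lambda|$ bits, meant to be the $l$-th bits of $\Gamma(E(x_i,d'),\lambda')$ for all $(d',\lambda')$. Agent $j$ spells $D$ bits, meant to be the $l$-th bits of $E(x_j,e')$ for all $e'$. The environment then publishes the exclusive-or of the bits in positions $(d,\lambda)$ and $e$.
4. **Answers.** For each pair, both agents spell their $D$ answers. The environment stores only $a_d$ and $b_e$.
5. **Disclosure.** The environment publishes all of the triples and stored answers.
6. **Audit.** Each agent $i$ faces its own auditor from Lemma 3. This auditor has been reading the string $\tau_i$ formed by $x_i$, agent $i$'s actions in Phase 3, and the disclosure. It checks that those actions were as meant. For each pair $i<j$, it also checks that $W(p,q,a_d,b_e)=1$, where $p=E(x_i,d)$ and $q=\Gamma(p,\lambda)$. This statement is decidable in polynomial space from $z$, $N$, $i$, and $\tau_i$.

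In the last epoch, the team earns 1 if all recitals matched or if all auditors accepted. There is no other reward.

The state holds a clock, the current observations, and constantly many keys, fingerprints, triples, answers, flags, and auditor states. Each component has $\mathrm{poly}(N)$ values, so the tables can be written in time $\mathrm{poly}(N)$.

For (a), the agents broadcast their bits and recite what they heard. For (b), they act as meant in Phase 3 and answer as in the first part of Lemma 2. Every audited statement is then true. Each agent knows its own $\tau_i$, so all auditors accept.

For (c), let agents $i<j$ be $(N-k)$-bounded. No observation depends on a key, so the agents' behavior is independent of all keys.

Consider the recital first, and fix every string except $x_i$. Nothing has yet been published, so the attempt to recite $x_i$ is a function of agent $i$'s messages. It takes at most $2^{N-k}$ values, and it equals $x_i$ with probability at most $2^{-k}\le\eta$. Allowing for fingerprint error, all recitals match with probability at most $2\eta$.

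Now consider the audits. Except with probability $r\eta$, all auditors accept only if all of the audited statements are true. In that case, every action in Phase 3 was as meant, and the pair $(i,j)$ passes. Compare the actual run with an ideal run that has the same strings, triples, and policies, but publishes the correct shifts regardless of the agents' actions. If all Phase 3 actions in the actual run are as meant, the two runs coincide through Phase 4. The ideal run is an instance of the hidden test, so the pair passes there with probability at most $\mathrm{val}(G)+4\eta$, by Lemma 2.

The expected reward is therefore at most $\mathrm{val}(G)+(r+6)\eta\le\varepsilon$.

For the last claim, use the game with $m=n+O(\log n)$ and error $1-2\delta$. Take $\eta=\delta/8$ and $h=\lceil(1+\beta/2)m\rceil$. With $r=2$ and $B=N-\lceil(1+\beta)n\rceil$, Inequality 1 holds for large $n$. The bound becomes $1-2\delta+8\eta=1-\delta$. □

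In these domains the fully communicating team has a trivial optimal policy. All of the difficulty comes from withholding the last $k$ bits. Choosing $N$ in different ways gives the tradeoff.

**Theorem 3** *The following hold for explicit two-agent COM-MTDPs.*

*(a) For all $\gamma,\varepsilon\in(0,1)$, it is NEXP-hard to distinguish $V(0)=1$ from $V(N-N^\gamma)\le\varepsilon$.*

*(b) Saving $O(\log|\mathcal M|)$ bits is possible in polynomial space. If a polynomial-space algorithm saves $\omega(\log|\mathcal M|)$ bits, then $\mathrm{NTIME}(2^n)\subseteq\mathrm{SPACE}(2^{\gamma n})$ for every $\gamma>0$.*

*(c) If, for some $\beta\in(0,1)$, an algorithm saves any given number $k$ of bits in space $2^{(1-\beta)k}\cdot\mathrm{poly}(|\mathcal M|)$, then $\mathrm{NTIME}(2^n)\subseteq\mathrm{SPACE}(2^{(1-\beta/2)n})$.*

**Proof:** For (a), padding gives a NEXP-complete language in $\mathrm{NTIME}(2^n)$. Apply Theorem 2 with $N=\lceil(Cn)^{1/\gamma}\rceil$, and note that $V$ is nondecreasing.

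The first claim of (b) is Theorem 1. For the second, apply Theorem 2 with $\varepsilon=1/2$ and $N=\lceil2^{\gamma'n}\rceil$. Since $|\mathcal M|\ge N$, the algorithm saves at least $Cn$ bits for large $n$, so its output decides $L$. It uses space $2^{O(\gamma'n)}$, with a constant independent of $\gamma'$, and $\gamma'>0$ is arbitrary.

For (c), use the last claim of Theorem 2 with $N=k=\lceil(1+\beta/2)n\rceil$. Then $|\mathcal M|=\mathrm{poly}(n)$, and $(1-\beta)(1+\beta/2)<1-\beta/2$. □

### 4.2 A Channel That Is One Symbol Short

The PSPACE bound of Pynadath and Tambe assumes that $\Sigma_i$ can express every observation. We next remove one symbol from that alphabet, while keeping the channel free in every epoch. Here we use *factored* models. The state is a vector of binary features, and the initial state, transitions, observations, and rewards are computed by Boolean circuits with access to random bits.

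**Theorem 4** *Fix $\varepsilon\in(0,1)$ and an integer $w\ge1$. Consider factored two-agent COM-MTDPs with free communication, $|\Omega_i|=2^w$, and action sets of a sufficiently large constant size. If $|\Sigma_i|=2^w$, the optimal value is computable in polynomial space. If $|\Sigma_i|=2^w-1$, counting the null message, it is NEXP-hard to distinguish models where a silent policy earns 1 from models where every policy earns at most $\varepsilon$.*

**Proof:** If $|\Sigma_i|=2^w$, reporting every observation is optimal (Pynadath & Tambe, 2002, Theorem 2). The recursion of our Theorem 1 then applies with $k=0$, since the model's probabilities are computable in polynomial space.

For hardness, choose $\beta>0$ with $\log(2^w-1)\le(1-3\beta)w$. Take $G$ from Lemma 1(b), for a NEXP-complete language, with error $\varepsilon/2$. Put $\eta=\varepsilon/8$. Let $N=Jw$, where $J=\mathrm{poly}(n)$ is large enough that $m+1\le\beta J/2$, $m\le N/C_0$, and $\beta N\ge\log(1/\eta)$. Take $E$ from (E2), with $h=\beta N$.

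Because $E$, $\Gamma$, and $W$ take polynomial time, the circuits can run the hidden test directly. The private strings take $J$ epochs to deliver, and the shift takes $m$ epochs. Let each action carry $\lceil2C_0Qw/\beta\rceil$ bits, so that the answers take at most $\beta J/2+1$ epochs. The team earns 1 if it passes.

There are at most $(1+\beta)J$ epochs in all. Under any policy, each agent therefore has at most $2^{(1-3\beta)(1+\beta)N}\le2^{(1-2\beta)N}$ message sequences. The budget $B=(1-2\beta)N$ satisfies Inequality 1, and Lemma 2 completes the proof. □

### 4.3 Single Decisions under Collective Observability

A domain is *collectively observable* if the joint observation determines the state. Free communication then puts planning in P. Even for a single decision, nearly all of that communication is needed from all but one of the agents.

**Theorem 5** *Fix $r\ge2$ and $\varepsilon\in(0,1)$, and consider explicit COM-MTDPs with one epoch. If $r-1$ agents broadcast their private strings and the last is silent, a policy of value at least $V(0)$ is computable in polynomial time. However, it is NP-hard to distinguish $V(0)=1$ from the case where every policy with two $(1-\varepsilon)N$-bounded agents earns at most $\varepsilon$. This holds under collective observability, with rewards in $[0,1]$, and with any number of rounds of messages before the decision.*

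**Proof:** For the algorithm, treat each value of the public observation and the broadcast strings separately. Enumerate the joint actions of the $r-1$ speakers, and let the last agent respond optimally for each value of its own string. This optimizes over a class of policies that includes all silent ones.

For hardness, take $G$ from Lemma 1(a), for an NP-complete language, with error $\varepsilon/2$. Put $\eta=\varepsilon/8$, and take $E$ from (E2) with $h=\varepsilon N/2$. Here $N=\Theta(\log n)$ is large enough that $N\ge C_0m$ and $\varepsilon N/2\ge rm+\log(1/\eta)$. Then $B=(1-\varepsilon)N$ satisfies Inequality 1.

The state consists of all strings and shifts, distributed as in the hidden test. Agent $i$ observes $x_i$ and the shifts, so the domain is collectively observable. An action is an agent's full collection of answers. The reward is the probability, given the state and actions, that all pairs pass. Since $N$, $m$, and $D$ are all $O(\log n)$, the tables have polynomial size and can be filled in by enumeration. Lemma 2 gives both cases. □

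Table 1 collects these results.

| Model | Limit per agent | Complexity of matching the silent team |
|---|---|---|
| Explicit | $N-O(\log\lvert\mathcal M\rvert)$ bits | in PSPACE |
| Explicit | $N-k$ bits | in space $2^k\cdot\mathrm{poly}$; hard for $\mathrm{NTIME}(2^{(1-\beta)k})$ |
| Explicit | $N-N^\gamma$ bits | NEXP-hard |
| Factored | $\lvert\Sigma_i\rvert=\lvert\Omega_i\rvert$ | in PSPACE |
| Factored | $\lvert\Sigma_i\rvert=\lvert\Omega_i\rvert-1$ | NEXP-hard |
| One epoch | $N$ bits | in P |
| One epoch | $(1-\varepsilon)N$ bits | NP-hard |

Table 1: Planning complexity as a function of permitted communication.

Three conclusions follow for the design of teams:

- In the worst case, the computational benefit of communication arrives only when sharing is nearly complete.
- Compression, dialogue, and signaling through timing do not avoid this, since the lower bounds allow all three.
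- Accepting a much lower reward does not avoid it either, since the NP-hardness and NEXP-hardness results separate value 1 from value $\varepsilon$.

## 5. Evaluating Selective Communication

We now return to the original COM-MTDP objective, in which messages reduce the reward. Suppose that each agent receives $J$ private observations of $w$ bits each, that $\Sigma_i=\{0,1\}^w\cup\{\text{null}\}$, and that each non-null message costs $c$. Let $V^*$ be the optimal expected reward, net of these costs.

The *full-report* planner broadcasts every private observation, at a total cost of $\kappa=rJc$, and then acts optimally. It runs in polynomial space, by Theorem 1. Before costs, it earns the free-communication optimum, which is at least $V^*$. Its loss against $V^*$ is therefore at most $\kappa$. Selective communication aims to recover a substantial part of this loss.

**Theorem 6** *Fix $r\ge2$, a rational $\kappa\in(0,1]$, and $\varepsilon\in(0,1)$. Among explicit COM-MTDPs with total domain-level reward in $\{0,1\}$ and full-report cost $\kappa$, it is NEXP-hard to distinguish $V^*=1$ from*

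$$V^*\le1-(1-1/r)\kappa+\varepsilon.$$

*If the price is instead charged once for each epoch in which any agent speaks, so that $\kappa=Jc$, the same holds with $V^*\le1-\kappa+\varepsilon$.*

**Proof:** Put $\theta=\varepsilon/2$. Use the domain of Theorem 2, for a NEXP-complete language, with error $\theta/\binom r2$ and $N=Jw$. Deliver the briefing $w$ bits at a time, which does not affect that theorem's proof. We have $T+2\le N^{C'}$ for a constant $C'$ independent of $w$. Choose

$$J=\lceil2k/\theta\rceil,\qquad w=\lceil(4C'/\theta)\log J\rceil,$$

and set $c$ so that full reporting costs $\kappa$. For large $n$ we have $w\le J$, so $\log(T+2)\le2C'\log J\le\theta w/2$. The tables have size $\mathrm{poly}(N,2^w)=\mathrm{poly}(n)$. If $z\in L$, the silent policy gives $V^*=1$.

Suppose $z\notin L$, and let $J_0=\lfloor(1-\theta)J\rfloor$. An agent that never sends more than $J_0$ non-null messages has at most $((T+2)2^w)^{J_0}$ message sequences, including its choices of timing. The logarithm of this number is at most

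$$(1-\theta)(1+\theta/2)N\le(1-\theta/2)N\le N-k.$$

Such an agent is therefore $(N-k)$-bounded.

Fix any policy, and let $F$ be the event that at least two agents each send at most $J_0$ non-null messages. For a given pair, modify the policy so that those two agents fall silent after $J_0$ messages. This changes no run in which both stay within the limit, and Theorem 2(c) applies to the modified policy. A union bound over pairs gives

$$\Pr[F\text{ occurs and the domain-level reward is }1]\le\theta.$$

Outside $F$, at least $r-1$ agents each send more than $(1-\theta)J$ messages, at a total cost of at least $\kappa'=(1-\theta)(1-1/r)\kappa$. Hence the net reward is at most $1-\kappa'$, except on an event of probability at most $\theta$, where it is at most 1. It follows that

$$V^*\le1-\kappa'+\theta\le1-(1-1/r)\kappa+\varepsilon.$$

If the price is charged per epoch, then outside $F$ some agent speaks in more than $(1-\theta)J$ epochs. The same calculation applies with $\kappa'=(1-\theta)\kappa$. □

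Thus, unless PSPACE = NEXP, no polynomial-space planner can guarantee to recover appreciably more than a $1/r$ share of the cost of full reporting. Under per-epoch pricing, it cannot guarantee to recover any constant share.

This covers threshold rules such as STEAM's. It also covers lookahead rules that sum over trajectories, such as the locally optimal criterion of Pynadath and Tambe, provided that the accompanying domain-level policy is itself computed in polynomial space. Such rules can work well in particular domains. A guarantee for them must rest on the structure of those domains, or on a domain-level plan supplied from outside.

## 6. Proof Systems with Leakage

A two-prover proof system is a team problem in which the agents try to convince a verifier. Lemma 2 therefore applies directly.

**Theorem 7** *Fix $\varepsilon,\gamma\in(0,1)$. The following languages have two-prover, one-round proofs with a polynomial-time verifier, perfect completeness, and soundness error $\varepsilon$. Soundness holds against provers who converse interactively after seeing their $\ell$-bit questions.*

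*(a) Every language in NP, with $\ell$ any sufficiently large constant multiple of $\log n$ and answers of $O(\log n)$ bits, when each prover may send $(1-\varepsilon)\ell$ bits.*

*(b) Every language in NEXP, with $\ell=\mathrm{poly}(n)$, when each prover may send $\ell-\ell^\gamma$ bits.*

**Proof:** The verifier runs the two-agent hidden test, with questions $(x_1,s_{12})$ and $(x_2,s_{12})$, so that $\ell=N+m$. Use a base game of error $\varepsilon/2$, and put $\eta=\varepsilon/8$.

For (a), use the parameters of Theorem 5. Then $(1-\varepsilon)\ell\le N-\varepsilon N+m\le N-h-\log(1/\eta)$, and each prover's answer has $DQ=O(\log n)$ bits.

For (b), use Lemma 1(b) and (E1) with $h=2m$. Choose $N=\mathrm{poly}(n)$ with $N^\gamma\ge3m+\log(1/\eta)$. Then $\ell-\ell^\gamma\le N-h-\log(1/\eta)$.

In both cases, Lemma 2 gives completeness and soundness. □

Part (a) answers the question of Asadi et al. (2026) without the Sliding Scale Conjecture, and it allows two-way leakage. The leakage cannot be raised to the full question length unless P = NP, by the algorithm of Theorem 5.

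## 7. Summary

Earlier complexity analysis of COM-MTDPs showed that sharing everything makes team planning easier. We have shown that, in the worst case, sharing almost everything does not. The relevant parameter is the number of bits that each agent withholds. Withholding $k$ bits costs a factor of at most $2^k$ in space, and it can encode a nondeterministic computation of length $2^{(1-\beta)k}$, even when the planner need only match a silent team. With priced messages, full reporting has nearly the best worst-case guarantee available in polynomial space, unless PSPACE = NEXP.

## 8. Future Work on Communication and Complexity

Three questions remain open. First, the horizon in Theorem 2 is polynomially larger than $N$, because the agents spend most epochs computing for the environment. Theorem 4 removes this overhead by using factored states. We do not know whether matching the silent team is NEXP-hard in explicit models that offer one free bit in every epoch.

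Second, our lower bounds force all but one of the agents to say almost everything. Theorem 5 shows that the exception is real for a single decision. For sequential problems, we do not know how much the last agent must say. This accounts for the factor $1-1/r$ in Theorem 6.

Third, some structure does permit large savings. In a collectively observable domain with many epochs, one exchange of current observations reveals the state, so a team can plan between occasional synchronizations (Goldman & Zilberstein, 2008). It would be valuable to characterize the partially observable domains in which selective communication has a comparable guarantee.
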